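# WHAT CAN BE LEARNED FROM A SUMMARY OF THE UPDATE? EXACT MOMENT MATCHING AND STATISTICAL QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of stochastic learning often retain only a few moments of each update. We determine how much learning such a description can guarantee. Consider a learner that takes $H$ steps on independent $n$-bit examples, and a summary that records $D$ expectations of its update at each state. We construct a second rule with exactly the same summary at every state. Its whole trajectory can be simulated within total variation $\delta$ by a statistical query algorithm of complexity $\mathrm{poly}(n,D,H,1/\delta)$. No assumption on smoothness, gradient size, step size or conditioning is needed.

We then characterize the problems that remain learnable under every update law with the correct moments through order $k$. With polynomial horizon and update dimension, and unrestricted computation, every fixed $k\ge2$ gives exactly statistical query learning. Between order four and order $n/\log n$, different growth rates of $k$ give different classes, and order $n/\log n$ gives all of sample-based learning. For polynomial-time learners with fixed-point updates, orders two and three give exactly polynomial-time statistical query learning. If one-way functions exist, order four solves a search problem outside that class. These results limit the guarantees shared by all moment-matched rules. They are not lower bounds for the original rule.

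## 1 INTRODUCTION

How much of a learner's success is explained by the moments of its updates? Convergence proofs commonly use the conditional mean and variance. Diffusion models keep the full covariance (Li et al., 2019; 2021). A guarantee derived from these quantities alone holds for every rule that shares them, so it can be no stronger than the worst such rule.

Anonymous (2027) made this comparison precise for a specified future observable. That work characterizes when a summary of the update law determines the observable's expectation. It also constructs, for each $k$, two SGD systems that agree through order $k$ and disagree on a threshold crossing. It does not determine which *learning problems* a summary is enough to solve.

Computational learning theory supplies two natural candidates. With enough precision, SGD on suitable networks can simulate any sample-based learner (Abbe & Sandon, 2020; Abbe et al., 2021). Algorithms that see only approximate expectations, called statistical query algorithms, are strictly weaker (Kearns, 1998). It is not evident where exact moments belong. They respond to events of exponentially small probability, and they force algebraic identities to hold on every draw. We will see that the Gaussian law with the exact mean and covariance can reveal an unknown parity in one step.

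We show that the class of rules sharing a summary nevertheless always contains one that statistical queries can simulate. Our contributions are as follows.

1. **A summary of polynomial size guarantees no more than statistical queries do.** For any learner on a finite example set, we construct an exactly matched rule and simulate its trajectory with polynomial query complexity. The summary may consist of arbitrary expectations and may change with the state (Section 2).

2. **The moment hierarchy runs from statistical queries to samples.** With polynomial horizon and update dimension, and unrestricted computation, all fixed orders $k\ge2$ have the same power. For growing orders we determine every inclusion between the classes (Section 3).

3. **Polynomial time separates the third moment from the fourth.** For fixed-point learners, an efficient simulation exists through order three. It fails at order four, on a search problem, if one-way functions exist (Section 4).

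## 2 WHICH GUARANTEES CAN A SUMMARY SUPPORT?

**What is a learner?** Examples are drawn independently from an unknown law $P$ on a finite set $\mathcal X$, with $|\mathcal X|\le2^n$. At state $\theta$, an example $x$ produces an update $z=g_\theta(x)\in\mathbb R^p$, and the next state is $T_\theta z$. The map $T_\theta$ is defined on all of $\mathbb R^p$. The initial state may be random, with a law that does not depend on $P$. After $H$ steps, an output is read from $\theta_H$. All maps are Borel.

The state includes time, optimizer memory and random seeds. For SGD, $g_\theta$ is the gradient of the loss on one example. A minibatch average is formed over several steps by accumulating gradients in the state. Clipping and adaptive optimizers are part of $T$.

**Which rules share its summary?** The *native* update law $\mu_\theta$ is the law of $g_\theta(x)$ for $x\sim P$. A *summary of size $D$* is a list of functions $s_{\theta,1}=1,s_{\theta,2},\dots,s_{\theta,D}$ on $\mathbb R^p$. A *twin* for $P$ is a kernel $\theta\mapsto\nu_\theta$ satisfying

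$$\int s_{\theta,j}\,d\nu_\theta=\int s_{\theta,j}\,d\mu_\theta\qquad\text{for every }\theta\text{ and }j.\tag{1}$$

The twin runs the same learner with updates drawn from $\nu_\theta$. This is the statewise summary equivalence of Anonymous (2027). A *$k$-twin* matches all moments through order $k$, so that $D=\binom{p+k}{k}\le(p+1)^k$.

We call a twin *realizable* if $\nu_\theta$ is the law of $g_\theta(x)$ under some law $R_\theta$ on $\mathcal X$. Such a twin changes only the choice of example, and it obeys every bound that $g_\theta$ obeys on $\mathcal X$. When $P$ lacks full support, $R_\theta$ may use examples outside that support.

**What is a statistical query?** A query is a function $\psi:\mathcal X\to[-1,1]$. A valid reply at tolerance $\tau$ is any number within $\tau$ of $\mathbb E_P\psi$. Replies may depend on the history and on the algorithm's coins. A statistical query (SQ) algorithm has *complexity* $q$ if it asks at most $q$ queries, each at tolerance at least $1/q$. Running time is unrestricted until Section 4.

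**Theorem 1 (Simulation within every summary class).** *Fix a learner as above, a summary of size $D$, and $\delta\in(0,1)$. There are an SQ algorithm of complexity $\mathrm{poly}(n,D,H,1/\delta)$ and, for every $P$, a realizable twin with the following properties.*

*(a) Under any valid replies for $P$, the algorithm outputs a trajectory whose law is within $\delta$ in total variation of the twin's trajectory $(\theta_0,\dots,\theta_H)$.*

*(b) One procedure, which does not know $P$, draws each twin update exactly from $\mathrm{poly}(n,D,H,1/\delta)$ fresh examples.*

The polynomials are universal. They do not depend on the architecture, the loss, or the size or precision of the updates. Any success probability guaranteed for all realizable twins is therefore achieved, up to $\delta$, by an SQ algorithm.

### 2.1 Why the Gaussian twin does not work

Let $x=(u,y)$, where $u$ is uniform on $\{\pm1\}^m$ and $y=\chi_S(u)=\prod_{i\in S}u_i$ for an unknown set $S$. Let $u^{(i)}$ have $-1$ in position $i$ only, and set

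$$g_i(u,y)=\mathbf 1\{u=u^{(i)},\ y=-1\},\qquad i=1,\dots,m.$$

Coordinate $i$ has positive variance if $i\in S$ and is almost surely zero otherwise. One draw from the Gaussian with this mean and covariance therefore has support exactly $S$. Identifying $S$ by statistical queries requires complexity $2^{\Omega(m)}$ (Kearns, 1998; Blum et al., 1994).

A useful twin must reproduce such tiny moments exactly while keeping them out of sight on most draws.

### 2.2 From approximate agreement to exact matching

Suppose we hold a guess $Q$ for the data law. The next result gives a short list of bounded tests. If $P$ and $Q$ nearly agree on them, moving a small amount of mass makes $Q$ match the summary of $P$ exactly. Throughout, $|\cdot|$ is the Euclidean norm.

**Proposition 1 (Exact repair).** *Let $\phi:\mathcal X\to\mathbb R^D$ have first coordinate $1$, let $Q$ be a law on $\mathcal X$, and let $0<\epsilon<1$. There is a map $\Psi:\mathcal X\to[-1,1]^d$, depending only on $(\phi,Q,\epsilon)$, with $d\le2D^2$ and $\mathbb E_Q|\Psi|^2\le\epsilon$, for which the following holds. For every law $P$ there is a law $R\le Q+2P$ with $\mathbb E_R\phi=\mathbb E_P\phi$ and*

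$$\mathrm{TV}(R,Q)\le\epsilon+\frac{4D^2}{\epsilon^2}\,\big|\mathbb E_P\Psi-\mathbb E_Q\Psi\big|^2.\tag{2}$$

No norm or condition number of $\phi$ appears. The proof uses a robust scatter matrix to choose coordinates $w$ for the features. Examples with large $|w|$ keep roughly their probability under $P$, and examples with small $|w|$ take their probability under $Q$. A linear correction removes the remaining moment error, and completing a square shows that the result is nonnegative.

For Theorem 1, multiplicative weights finds a guess $Q$ that passes its own tests. The simulator samples from $Q$, and the twin samples from a repaired law. The simulator never needs the exact moments. Appendix A gives the proofs.

## 3 EXACT BOUNDARIES IN THE MOMENT ORDER

How large must a summary be before it guarantees more than statistical queries? We first give an explicit bound for families of nearly orthogonal targets.

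**Theorem 2 (Twins that do not reveal the target).** *Let $(P_i)_{i\in I}$ be finitely many laws on $\mathcal X$. Suppose a law $Q$ and $\kappa>0$ satisfy*

$$\frac1{|I|}\sum_i\big(\mathbb E_{P_i}\psi-\mathbb E_Q\psi\big)^2\le\kappa\,\mathbb E_Q\psi^2\qquad\text{for all }\psi:\mathcal X\to\mathbb R.\tag{3}$$

*For any learner and any summary of size $D$, each $P_i$ has a realizable twin, with $R_{i,\theta}\le Q+2P_i$ and trajectory law $\mathsf L_i$, such that*

$$\frac1{|I|}\sum_i\mathrm{TV}(\mathsf L_i,\mathsf L_Q)\le4HD\sqrt\kappa.\tag{4}$$

*Here $\mathsf L_Q$ is the law of the native trajectory on data from $Q$.*

**When the observable is test error.** Let $P_S$ be the parity law of Section 2.1, with each label flipped independently with probability $1/m^2$. The test error of a predictor $h:\{\pm1\}^m\to\{\pm1\}$ is $\mathbb P_u(h(u)\ne\chi_S(u))$.

**Corollary 1 (Exponentially large summaries can miss learning entirely).** *For every learner and every summary of size $D$, some $P_S$ has a realizable twin whose expected test error is at least $\frac12-5HD\,2^{-m/2}$. This twin reweights the true examples, with $R_\theta\le(2+m^2/2)P_S$.*

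*On the other hand, run SGD on $\frac12|\theta-x|^2$ in $\mathbb R^{m+1}$ from zero, with step size $3/4$, for $2m$ steps. A fixed readout of the final iterate has zero test error with probability at least $1-2/m-2^{-m}$, for every $S$.*

The SGD system is the vector version of the strongly convex example of Anonymous (2027). Here a single system defeats every summary of size at most $2^{m/3}$. For large $m$ this includes all moments through order $m/20$. It also includes any list of that many tail probabilities or characteristic-function values. The observable that the summary misses is the difference between perfect prediction and chance.

**When the order grows with the problem.** A *learning problem* specifies, for each $n$, a family of laws on $\{0,1\}^n$ and a set of acceptable outputs for each law. Prediction, estimation, testing and search are special cases. A model *solves* the problem if, for every constant $\delta>0$, resources polynomial in $n$ give success probability at least $1-\delta$ on every law in the family. We compare three classes.

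- $\mathsf{SAMP}$ contains the problems solved from polynomially many independent examples.
- $\mathsf{SQ}$ contains those solved with polynomial SQ complexity, under all valid replies.
- $\mathsf{MOM}(k)$ contains those solved by learners with polynomial $H$ and $p$, under all $k(n)$-twins.

Increasing $k$ removes twins, so $\mathsf{MOM}(k)$ increases with $k$. The native rule is a twin, so $\mathsf{MOM}(k)\subseteq\mathsf{SAMP}$.

**Theorem 3 (The moment hierarchy).** *With computation unrestricted, the following hold.*

*(a) $\mathsf{MOM}(k)=\mathsf{SQ}$ for every fixed $k\ge2$.*

*(b) If $k(n)\ge4$ and $k=\Omega(n/\log n)$, then $\mathsf{MOM}(k)=\mathsf{SAMP}$.*

*(c) If $k(n),k'(n)\ge4$ and $k'=O(n/\log n)$, then*

$$\mathsf{MOM}(k')\subseteq\mathsf{MOM}(k)\quad\Longleftrightarrow\quad k'=O(k).\tag{5}$$

Thus the hundredth moment guarantees no more polynomial-size learning than the covariance does. Every unbounded order guarantees strictly more, and order $\Omega(n/\log n)$ is necessary and sufficient to recover the full power of samples.

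The scale in (5) has a simple explanation. An update of polynomial dimension can encode $O(k\log n)$ bits of an example so that its first $k$ moments determine their law. Theorem 2 shows that parities on asymptotically more bits remain hidden. Appendix B gives the proofs.

## 4 FROM INFORMATION TO COMPUTATION

The simulator of Theorem 1 stores a distribution on $\mathcal X$. Can a twin be simulated in polynomial time?

Call a learner *efficient* if its states have polynomially many bits, its native updates are fixed-point vectors with polynomially many bits, and its initialization, update function and readout run in polynomial time. For rational $z$, we also require $T_\theta z$ to be computable in time polynomial in $n$ and the length of $z$. Let $\mathsf{MOM}_{\rm eff}(k)$ be the resulting class. Let $\mathsf{SQ}_{\rm eff}$ be the class for polynomial-time SQ algorithms with polynomial-time queries.

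**Theorem 4 (The computational boundary).** *We have*

$$\mathsf{SQ}_{\rm eff}=\mathsf{MOM}_{\rm eff}(2)=\mathsf{MOM}_{\rm eff}(3).\tag{6}$$

*If one-way functions exist, $\mathsf{MOM}_{\rm eff}(4)$ contains a search problem outside $\mathsf{SQ}_{\rm eff}$.*

Through order three, a twin can place almost all its mass at one accurate estimate of the mean and restore the moments by rare large updates. These twins need not be realizable. The estimate must be accurate in the covariance metric and must lie exactly in the affine hull of the updates. We find it by outlier removal and lattice reduction.

Order four adds a constraint. If a quadratic polynomial $f$ vanishes $\mu_\theta$-almost surely, then every 4-twin satisfies

$$\int f^2\,d\nu_\theta=\int f^2\,d\mu_\theta=0.\tag{7}$$

So every twin update solves $f=0$. Quadratic equations can verify a computation, and a learner can use them to force its update to contain a valid digital signature. Appendix C gives the proof.

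## 5 RELATED WORK

Abbe & Sandon (2020) show that SGD can simulate sample-based learning, while sufficiently noisy gradient descent cannot. Abbe et al. (2021) obtain sample-based or SQ power according to the relation between batch size and gradient precision. These are the closest characterizations we know. Their limitations come from added noise or rounding, which changes the update moments. Barzilai & Shamir (2026) emphasize the mismatch between such noise models and actual gradient noise, and prove direct SGD lower bounds for multi-index models under regularity assumptions. Our comparison keeps the state-dependent moments exact and allows any learner, but its negative conclusions concern a twin.

Learning from a few bits per example is polynomially equivalent to SQ learning (Steinhardt et al., 2016). Brennan et al. (2021) relate SQ algorithms to low-degree tests. Our learners receive entire real vectors and may process them arbitrarily.

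Proposition 1 has a precursor on the Boolean cube, where almost $k$-wise uniform laws are close to exactly $k$-wise uniform laws (Alon et al., 2003; O'Donnell & Zhao, 2018). It applies to arbitrary features and laws, for which small errors in the moments themselves need not permit a small repair. The normalization is the scatter functional of Kent & Tyler (1991). It plays the role that the transform of Forster (2002) plays in work on halfspaces by Diakonikolas et al. (2021).

Several other tools are established ones. Multiplicative weights over data laws follows Hardt & Rothblum (2010) and Feldman (2017). Random rounding of replies follows Impagliazzo et al. (2022). Condition (3) is the orthogonality argument of Blum et al. (1994). Appendix C combines outlier removal in the manner of Dunagan & Vempala (2004) with the use of lattice reduction on thin ellipsoids (Grötschel et al., 1988). The signature argument adapts hardness results for SQ sampling and private synthetic data (Blum & Yang, 2003; Dwork et al., 2009; Ullman & Vadhan, 2011).

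## 6 CONCLUSION: A FIXED NUMBER OF MOMENTS GUARANTEES STATISTICAL QUERY LEARNING

For learners of polynomial size and unrestricted computation, any fixed moment order from two upward guarantees exactly SQ learning. An explanation of success beyond that class must use more of the update law. If it uses only moments, their order must grow, and order $n/\log n$ is needed for the hardest problems. Our simulation has polynomial overhead, so it does not determine sharp sample exponents within $\mathsf{SQ}$. The exact power of $\mathsf{MOM}_{\rm eff}(4)$ also remains open.

## A PROOFS FOR SECTION 2

### A.1 Proof of Proposition 1

We use the following result of Kent & Tyler (1991), in the form given by Dudley et al. (2009, Proposition 1 and Theorem 3, with $u(s)=1/(\gamma(1+s))$).

> Let $Y$ be a random vector in $\mathbb R^r$ and let $0<\gamma<1/r$. Suppose $\mathbb P(Y\notin U)>\gamma(r-\dim U)$ for every proper linear subspace $U$. Then some positive definite $B$ satisfies $\mathbb E\big[YY^\top/(1+Y^\top B^{-1}Y)\big]=\gamma B$.

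**Coordinates.** Put $\gamma=\epsilon/D$. Among subspaces $W\subseteq\mathbb R^D$ with

$$Q(\phi\notin W)\le\gamma(D-\dim W),$$

choose one of least dimension $r$. The whole space qualifies. The zero subspace does not, because $\phi_1=1$. By minimality, each proper subspace $U$ of $W$ has $Q(\phi\notin U)>\gamma(D-\dim U)$. Subtracting gives

$$Q(\phi\in W\setminus U)>\gamma(r-\dim U).$$

Identify $W$ with $\mathbb R^r$ and apply the quoted result to $Y=\phi\,\mathbf 1\{\phi\in W\}$ under $Q$. On $\{\phi\in W\}$ define

$$w=B^{-1/2}\phi,\qquad a=\frac1{1+|w|^2}.$$

Elsewhere put $w=0$ and $a=0$. Then

$$\mathbb E_Q[aww^\top]=\gamma I_r,\qquad \mathbb E_Q[1-a]=Q(\phi\notin W)+\gamma r\le\epsilon.\tag{8}$$

Let $\Psi=(aw,\,aww^\top)$, which has $r+r^2\le2D^2$ coordinates. We have $|\Psi|^2=a|w|^2\le1$, and (8) gives $\mathbb E_Q|\Psi|^2=\gamma r\le\epsilon$.

**The repaired law.** Let $\Delta=|\mathbb E_P\Psi-\mathbb E_Q\Psi|$. If $\Delta>\gamma/2$, the right side of (2) exceeds one, and we take $R=P$. Otherwise $M=\mathbb E_P[aww^\top]\succeq(\gamma/2)I_r$. Set

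$$\beta=\Delta^2/\gamma^2\le\tfrac14,\qquad b=(1-\beta)M^{-1}\big(\mathbb E_P[aw]-\mathbb E_Q[aw]\big).$$

Then $|b|\le2\sqrt\beta$. Define, pointwise on $\mathcal X$,

$$R=(1-\beta)\,a\,Q+\big(1-(1-\beta)a+a\langle b,w\rangle\big)P.\tag{9}$$

**Nonnegativity.** Off $\{\phi\in W\}$, the coefficient of $P$ is $1$. On that set it equals $a(\beta+|w|^2+\langle b,w\rangle)$. This lies between $a(\sqrt\beta-|w|)^2\ge0$ and $a(\sqrt\beta+|w|)^2\le1+\beta$. Hence

$$(1-\beta)aQ\le R\le Q+2P.\tag{10}$$

**Exact matching.** By the choice of $b$,

$$\sum_x(R-P)(x)\,w(x)=(1-\beta)\big(\mathbb E_Q[aw]-\mathbb E_P[aw]\big)+Mb=0.$$

The signed measure $R-P$ is supported on $\{\phi\in W\}$, where $\phi=B^{1/2}w$. So $\sum_x(R-P)(x)\phi(x)=0$. The first coordinate shows that $R$ has mass one.

**Distance.** By (8) and (10),

$$\mathrm{TV}(R,Q)=\sum_x(Q-R)_+(x)\le1-(1-\beta)\mathbb E_Qa\le\epsilon+\beta.$$

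This implies (2). $\square$

The requirements on $(W,B)$ used above are semialgebraic in the finite tables $\phi$ and $Q$. We fix a semialgebraic choice, so all kernels built from it are Borel.

### A.2 Removing dependence on the replies

**Lemma 1 (Random rounding).** *Let a deterministic algorithm ask at most $q$ queries at tolerance $\tau$, and let $0<\epsilon<1$. It has a version with a random seed $\omega$ and tolerance $\tau'\ge\epsilon\tau/(12q)$, every run of which is a valid run of the original. Call the run with replies exactly $\mathbb E_P\psi$ the exact run.*

*(a) With probability at least $1-\epsilon$ over $\omega$, all valid replies reproduce the exact run.*

*(b) If the replies are empirical means over one sample of $N\ge q/(\epsilon\tau'^2)$ independent examples, the exact run is reproduced with probability at least $1-2\epsilon$.*

*Proof.* Let $K$ be the least power of two with $K\ge3q/\epsilon$, and put $\tau'=\tau/(2K)$. Draw $\omega_1,\dots,\omega_q$ independently and uniformly from $\{0,\dots,K-1\}$. Round the $j$th reply down to the grid $(\tau/2)\mathbb Z+\omega_j\tau'$ before passing it to the algorithm. The total error is at most $\tau$.

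In the exact run, query $j$ depends only on $P$ and $\omega_1,\dots,\omega_{j-1}$. Its expectation lies within $\tau'$ of the grid for at most three values of $\omega_j$. With probability at least $1-3q/K$, this happens for no $j$. In that case, induction on $j$ shows that all replies of accuracy $\tau'$ are rounded identically. This proves (a).

Given $\omega$, the queries of the exact run do not depend on the sample. By Chebyshev's inequality, their empirical means are all accurate to $\tau'$ with probability at least $1-q/(N\tau'^2)$. The same induction proves (b). $\square$

### A.3 Proof of Theorem 1

Consider two Markov chains with a common initial law and kernels $\mathsf K,\mathsf K'$. Exchanging their transitions one at a time gives

$$\mathrm{TV}(\text{path laws})\le\sum_{t=0}^{H-1}\mathbb E\,\mathrm{TV}\big(\mathsf K(\theta_t,\cdot),\mathsf K'(\theta_t,\cdot)\big),\tag{11}$$

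where the expectation may be taken along either chain.

**Finding a guess.** Fix a state $\theta$ and let $\phi_j=s_{\theta,j}\circ g_\theta$. Put $\epsilon=\delta/(5H)$ and $\alpha=\epsilon^{3/2}/(3D^2)$. Start with $Q$ uniform on $\mathcal X$ and repeat the following steps.

1. Form $\Psi$ from $(\phi,Q,\epsilon)$, and query each coordinate at tolerance $\alpha/4$.
2. If every reply is within $3\alpha/4$ of the corresponding $Q$-expectation, return $Q$.
3. Otherwise a reply identifies a signed coordinate $\psi$ with $\mathbb E_P\psi-\mathbb E_Q\psi>\alpha/2$. Replace $Q$ by $Q'\propto e^{\alpha\psi/2}Q$.

By Hoeffding's lemma,

$$\mathrm{KL}(P\|Q')-\mathrm{KL}(P\|Q)=\log\mathbb E_Qe^{\alpha\psi/2}-\frac\alpha2\mathbb E_P\psi\le\frac{\alpha^2}8-\frac{\alpha^2}4.$$

The divergence is initially at most $n$, so there are at most $8n/\alpha^2$ replacements. On return, each coordinate of $\mathbb E_P\Psi-\mathbb E_Q\Psi$ is at most $\alpha$ in absolute value. By (2), the repaired law is within $\epsilon+8D^4\alpha^2/\epsilon^2\le2\epsilon$ of $Q$. This holds for every law $P$ on $\mathcal X$.

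Apply Lemma 1 to this procedure. Write $Q^\omega_\theta(P)$ for the result of its exact run, and put $\bar Q_\theta=\mathbb E_\omega Q^\omega_\theta(P)$.

**The twin.** Draw a seed $\omega$ and $N$ examples as in Lemma 1(b), with empirical law $\hat P$. Compute $Q^\omega_\theta(\hat P)$. Repair it by Proposition 1 to match $\hat P$, and draw one example from the result. Let $R_\theta$ be the unconditional law of that example. Then

$$\mathbb E_{R_\theta}\phi=\mathbb E\big[\mathbb E_{\hat P}\phi\big]=\mathbb E_P\phi.$$

So $R_\theta$ defines a realizable twin, and part (b) holds.

The repair moves mass at most $2\epsilon$. By Lemma 1(b), $Q^\omega_\theta(\hat P)=Q^\omega_\theta(P)$ with probability at least $1-2\epsilon$. Therefore $\mathrm{TV}(R_\theta,\bar Q_\theta)\le4\epsilon$.

**The simulator.** At each state, run the rounded procedure with a fresh seed, draw an example from the returned law, and apply its update. By Lemma 1(a), with probability at least $1-H\epsilon$ this trajectory equals the one obtained from exact replies and the same coins. The latter is the chain with example laws $\bar Q_\theta$. By (11), its law is within $4H\epsilon$ of the twin's. The total error is at most $5H\epsilon=\delta$, and all counts and inverse tolerances are polynomial. $\square$

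## B PROOFS FOR SECTION 3

### B.1 Proof of Theorem 2

Put $\epsilon=2D\sqrt\kappa$. If $\epsilon\ge1$, the native rules satisfy the claim. Otherwise apply Proposition 1 at each state, with the fixed law $Q$ and with $P=P_i$. The map $\Psi$ does not depend on $i$. Summing (3) over its coordinates gives

$$\frac1{|I|}\sum_i|\mathbb E_{P_i}\Psi-\mathbb E_Q\Psi|^2\le\kappa\,\mathbb E_Q|\Psi|^2\le\kappa\epsilon.$$

At every state, the average of $\mathrm{TV}(R_{i,\theta},Q)$ is thus at most $\epsilon+4D^2\kappa/\epsilon=4D\sqrt\kappa$. Apply (11) along the chain trained on $Q$, whose law does not depend on $i$, and average. $\square$

### B.2 Proof of Corollary 1

Let $Q$ be uniform on $\{\pm1\}^{m+1}$. Then $P_S=(1+\rho\,y\chi_S(u))Q$ with $\rho=1-2/m^2$. The functions $y\chi_S$ are orthonormal under $Q$. Bessel's inequality gives (3) with $\kappa=2^{-m}$, and the same holds for $\rho=1$.

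For a fixed predictor $h$, the test error averaged over $S$ is $\frac12-2^{-m-1}h(1,\dots,1)$. By (4), the twins' expected errors average to at least

$$\tfrac12-2^{-m-1}-4HD\,2^{-m/2}\ge\tfrac12-5HD\,2^{-m/2}.$$

The bound on the weights follows from $Q\le(m^2/2)P_S$.

The stated SGD run has

$$\theta_H=\frac34\sum_{t=1}^H4^{-(H-t)}x_t.\tag{12}$$

Since $\sum_{j\ge1}4^{-j}<1$, the coordinate signs of $\theta_H$ give $x_H$. Subtracting and repeating recovers all the examples. All $2m$ labels are correct with probability at least $1-2/m$. Viewed in $\mathbb F_2^m$, the inputs span the space with probability at least $1-2^{-m}$. On these two events, Gaussian elimination returns $S$. $\square$

### B.3 Proof of Theorem 3

**Fixed order.** For fixed $k$, the size $D\le(p+1)^k$ is polynomial. A learner that succeeds under every $k$-twin succeeds under the twin of Theorem 1. Hence $\mathsf{MOM}(k)\subseteq\mathsf{SQ}$.

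Conversely, take an SQ algorithm of complexity $q$. To answer a query $\psi$, the learner uses the scalar update $\psi(x)$ for $s=\lceil q^3/\delta\rceil$ steps and averages the values it receives. Under any 2-twin, the errors $z_t-\mathbb E_P\psi$ are martingale differences with conditional variance at most one. The average is within $1/q$ of $\mathbb E_P\psi$ except with probability $q^2/s\le\delta/q$. All replies are therefore valid with probability at least $1-\delta$. So $\mathsf{SQ}\subseteq\mathsf{MOM}(2)$, which proves (a).

**Transmitting bits.** Let $k\ge4$ and select $m\le n$ bits of the example. Split them into at most $k$ nonempty blocks of length at most $\lceil m/k\rceil$. Encode each block by the indicator vector of its value, and use the concatenation $e(x)$ as the update. Its dimension is at most $n2^{\lceil m/k\rceil}$, which is polynomial when $m=O(k\log n)$.

The valid encodings are the solutions of $z_i^2=z_i$ together with the equations saying that each block sums to one. By (7), every $k$-twin is supported on them. On that set, the indicator of a given encoding is a product of at most $k$ coordinates. Its expectation is therefore the native one.

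The native law is thus the only $k$-twin, and the learner receives independent true samples of the selected bits. Taking $m=n$ and storing the samples proves (b).

**Constant factors in the order.** Let $k\ge4$ and let $C$ be a fixed positive integer. Replace an update $g$ by the vector of its monomials $(g^\gamma)_{|\gamma|\le C}$, indexed by multi-indices $\gamma$. Its dimension is at most $(p+1)^C$. Apply the original map $T$ to the coordinates of degree one.

By (7), a $k$-twin of this learner satisfies $z_0=1$ and $z_{\gamma+e_i}=z_\gamma z_{e_i}$ for $|\gamma|<C$. Every monomial of degree at most $Ck$ in the degree-one coordinates is then a product of at most $k$ coordinates of $z$. So those coordinates form a $Ck$-twin of the original learner. Hence $\mathsf{MOM}(Ck)\subseteq\mathsf{MOM}(k)$. This proves the inclusion in (5) when $k'=O(k)$.

**Separation.** Suppose $k'/k$ is unbounded. Put

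$$m=\min\{n-1,\lfloor k'\log_2n\rfloor\}=\Theta(k'\log n).$$

Consider the problem of identifying a noiseless parity on $m$ uniform bits, with examples padded by zeros to length $n$. The encoding above and Gaussian elimination put it in $\mathsf{MOM}(k')$.

For any learner, Theorem 2 with $\kappa=2^{-m}$ gives $k$-twins whose success probability, averaged over $S$, is at most

$$2^{-m}+4H(p+1)^k2^{-m/2}.$$

If $H$ and $p$ are polynomial, then $H(p+1)^k=2^{O(k\log n)}$. The bound tends to zero along a subsequence on which $k'/k\to\infty$. The problem is therefore not in $\mathsf{MOM}(k)$. $\square$

## C PROOF OF THEOREM 4

### C.1 Three moments allow a large atom

Let $\mu$ be a finitely supported law on $\mathbb R^p$ with mean $\bar z$ and covariance $\Sigma$. Call $\hat z$ an *$\epsilon$-center* of $\mu$ if

$$\langle v,\hat z-\bar z\rangle^2\le\epsilon\,v^\top\Sigma v\qquad\text{for all }v.$$

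This property is preserved by affine maps.

**Lemma 2.** *If $0<\epsilon<1$ and $\hat z$ is an $\epsilon$-center of $\mu$, some finitely supported law matches $\mu$ through order three and gives $\hat z$ mass at least $1-\epsilon$.*

*Proof.* Taking $v\in\ker\Sigma$ shows that $\hat z$ lies in the affine hull of the support. If that hull is a point, take $\mu$ itself. Otherwise choose coordinates on it with $\bar z=0$ and $\Sigma=I$, so that $|\hat z|^2\le\epsilon$.

We seek a mixture of the point mass at $\hat z$, with weight $1-\epsilon$, and a law $\nu'$. Matching moments prescribes the mean and third central moment tensor of $\nu'$, and requires its covariance to be

$$\Sigma'=\frac1\epsilon\Big(I-\frac{1-\epsilon}{\epsilon}\,\hat z\hat z^\top\Big)\succeq I.$$

Cubes span the symmetric tensors, and real coefficients can be absorbed into cubes. So the prescribed tensor is a finite sum $\sum_jv_j^{\otimes3}$. Choose $s>0$ with $s\sum_jv_jv_j^\top\preceq\Sigma'$. Let $Y_j$ be independent centered two-point variables with variance $s$ and third moment one.

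To $\sum_jY_jv_j$, add an independent symmetric, finitely supported vector with covariance $\Sigma'-s\sum_jv_jv_j^\top$. Then add the prescribed mean. Second and third central moments add over independent summands, so the resulting law is a suitable $\nu'$. $\square$

### C.2 Finding a center

**Lemma 3.** *Let $g:\mathcal X\to\mathbb Z^p$ be computable in polynomial time, with $|g|\le2^L$, and let $0<\epsilon<1$. A deterministic SQ algorithm with time and complexity $\mathrm{poly}(n,p,L,1/\epsilon)$ returns a rational $\epsilon$-center of the law of $g$.*

*Proof.* Put $\zeta=\epsilon/8$. It suffices to find an event $G$ with $P(G)\ge1-\zeta$ and a $\zeta$-center of the law of $g$ given $G$. To see this, write $\bar z_G$ and $\Sigma_G$ for the conditional mean and covariance. The law of total covariance gives $\Sigma_G\preceq2\Sigma$. Cauchy–Schwarz applied to $\mathrm{Cov}(\mathbf 1_G,\langle v,g\rangle)$ gives $\langle v,\bar z_G-\bar z\rangle^2\le2\zeta\,v^\top\Sigma v$. The triangle inequality then yields an $8\zeta$-center.

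Set $J=p(L+p+1)$ and $\lambda=\zeta/(320p^3J)$. The algorithm works in phases. It maintains an event $G$, a subvector $y\in\mathbb Z^r$ of $g$, and a rational affine map that recovers $g$ from $y$ on $G$. Initially $G=\mathcal X$ and $r=p$. If $r=0$, then $g$ is a known constant on $G$, and we return it.

A phase starts with $w=2^{-L}y$. Throughout the phase, $w=Ay+c$ with $A$ invertible, and $|w|\le1$ on $G$.

*Estimation.* Query $\mathbf 1_G$, $\mathbf 1_Gw_i$ and $\mathbf 1_Gw_iw_j$. As long as $P(G)\ge1/2$, an inverse polynomial tolerance gives estimates $\hat w$ and $\hat C$ of the conditional mean and covariance of $w$, with errors at most $\zeta\lambda$ in Euclidean and operator norm.

If $\hat C\succeq2\lambda I$, the true conditional covariance is at least $\lambda I$. Then $\hat w$ is a $\zeta$-center for $w$ given $G$. Return its image under the affine map from $w$ to $g$.

*Cutting.* Otherwise find a rational unit vector $u$ with $u^\top\hat Cu\le3\lambda$. This takes polynomial time, by approximating a lowest eigenvector and using stereographic coordinates on the sphere. With $s=\langle u,\hat w\rangle$,

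$$\mathbb E\big[(\langle u,w\rangle-s)^2\mid G\big]\le5\lambda.$$

Remove from $G$ the examples with $|\langle u,w\rangle-s|>1/(8r)$. Their probability is at most $320r^2\lambda$. Replace $w$ by

$$w'=\Big(1-\frac1{4r}\Big)\big(w-\langle u,w\rangle u\big)+4\big(\langle u,w\rangle-s\big)u.$$

On the new $G$, we have $|w'|^2\le(1-\frac1{4r})^2+\frac1{4r^2}\le1$. The determinant of $A$ is multiplied by $4(1-\frac1{4r})^{r-1}\ge3$. Return to the estimation step.

*Reducing dimension.* After $J$ cuts in one phase, $|\det A|^{1/r}\ge3^{J/r}2^{-L}\ge2^{p+1}$. In any rational lattice of rank $r$ and determinant $V$, the algorithm of Lenstra et al. (1982) finds in polynomial time a nonzero vector of length at most $2^{(r-1)/4}V^{1/r}$. Applied to $A^{-\top}\mathbb Z^r$, it gives a nonzero $h\in\mathbb Z^r$ with $|A^{-\top}h|<1/2$. On $G$,

$$\big|\langle h,y\rangle+\langle h,A^{-1}c\rangle\big|=\big|\langle A^{-\top}h,w\rangle\big|<\tfrac12.$$

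So the integer $\langle h,y\rangle$ has a single known value on $G$. Use this equation to eliminate one coordinate of $y$, and start a new phase.

There are at most $pJ$ cuts in all, so the choice of $\lambda$ keeps $P(G)\ge1-\zeta$. The estimates and the vectors $u$ need only a polynomial number of bits, fixed in advance. Each phase restarts from integer coordinates and composes at most $J$ such affine maps. All bit lengths, and the time to test membership in $G$, are therefore polynomial. $\square$

### C.3 The equalities

Take an efficient learner that succeeds under all 3-twins, and rescale its updates to be integers. At each state, apply Lemma 1 to the algorithm of Lemma 3. The exact run returns an $\epsilon$-center $\hat z^\omega$. Let $\nu_\theta$ be the average over $\omega$ of the laws that Lemma 2 provides for these centers. This is a 3-twin, and $\nu_\theta$ is within $\epsilon$ of the law of $\hat z^\omega$.

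The simulator applies its computed center as the update. By Lemma 1(a) and (11), its trajectory law is within $2H\epsilon$ of the twin's. With $\epsilon=\delta/(2H)$ it runs in polynomial time. Hence $\mathsf{MOM}_{\rm eff}(3)\subseteq\mathsf{SQ}_{\rm eff}$.

For $\mathsf{SQ}_{\rm eff}\subseteq\mathsf{MOM}_{\rm eff}(2)$, use the averaging learner of Appendix B.3 with $4s$ steps per query, so that the sampling error is at most $1/(2q)$ with the same probability. Truncate query values and received updates to fixed point, each with error at most $1/(8q)$. Also clip received updates at magnitude $\lceil\sqrt{H/\delta}\,\rceil$. Their second moments are at most one, so clipping changes some update with probability at most $\delta$. The resulting learner is efficient. Together with $\mathsf{MOM}_{\rm eff}(2)\subseteq\mathsf{MOM}_{\rm eff}(3)$, this proves (6).

### C.4 The separation

If one-way functions exist, there is a signature scheme for which no polynomial-time adversary, given the verification key and signatures of messages it chooses, signs a new message with non-negligible probability (Rompel, 1990).

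For security parameter $\ell$ and each key pair, let an example consist of the verification key, a uniform $\ell$-bit message and its signature. Pad examples to $n=\mathrm{poly}(\ell)$ bits. An acceptable output is any message and signature that verify under this key.

**Four moments solve the problem.** Let $g(x)$ list all wire values of a NAND circuit that verifies $x$. Native updates satisfy the Boolean equations $z_i^2=z_i$ and the gate equations $z_c=1-z_az_b$. They also satisfy linear equations fixing the key wires and setting the output wire to one. By (7), every 4-twin satisfies all these equations almost surely. A single update therefore contains an acceptable output.

**Efficient statistical queries do not.** Suppose a polynomial-time SQ algorithm succeeds with probability $0.9$. Conditional on its coins, apply Lemma 1 with $\epsilon=0.1$. A forger requests signatures on $N=\mathrm{poly}(\ell)$ independent uniform messages and runs the rounded algorithm on empirical means.

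By Lemma 1(b), the forger's output equals that of the exact run with probability at least $0.8$. The exact run is valid, so its output verifies with probability at least $0.9$. Given the keys, the exact run is independent of the requested messages. Its output message is thus among them with probability at most $N2^{-\ell}$.

The forger signs a new message with probability at least $0.7-N2^{-\ell}$, contradicting the security of the scheme. $\square$
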